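# Optimal Investment when Wealth may Become Negative or Infinite

Claude

*Autonomous unpublished manuscript*

## Abstract

Schachermayer [S01] solved the utility maximization problem for a utility function $U:\mathbb R\to\mathbb R$ of reasonable asymptotic elasticity, in a locally bounded market with an equivalent local martingale measure. His theorem supplies an optimal strategy only if the dual optimizer $\hat Q$ is equivalent to $P$. Otherwise the optimal wealth is infinite with positive probability, a case which he left open.

We treat this case, keeping the assumptions on $U$ and the requirement that the maximal expected utility be less than $U(\infty)$. The price process may be any $d$-dimensional semimartingale, and arbitrage is allowed. Losses are limited by a constant or, more generally, by a multiple of a random variable whose negative multiples all have finite expected utility.

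Let $\rho$ be the first time at which the conditional maximal utility, or its left limit, equals $U(\infty)$. We show that before $\rho$ the optimal wealth process is the limit, as $a\to\infty$, of the wealth generated under $P$ by a strategy of the form $\hat H+a^d\xi^1+\dots+a\xi^d$, and that every maximizing sequence converges to this process. Moreover, $\hat Q\sim P$ if and only if $\rho=\infty$ and there is no arbitrage consisting of a single jump. This criterion needs no condition on the asymptotic elasticity. Examples show that the degree $d$ cannot be lowered and that $\hat H$ need not be integrable up to $\rho$.

**Key words:** utility maximization, duality, absolutely continuous martingale measures, semimartingale topology.

## 1 Introduction

This paper takes up a question left open by W. Schachermayer in [S01], whose notation we follow where possible. The main result there, [S01, theorem 2.2], produces an optimal terminal wealth $\hat F_T$ and an optimal martingale measure $\hat Q$. Its item (iv), the existence of an optimal strategy, carries the proviso $\hat Q\sim P$. This can fail whenever the utility function is bounded from above, and [S01, remark 2.3] defers the resulting case. Our aim is to remove the proviso, together with the hypotheses that prices are locally bounded and admit an equivalent local martingale measure.

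Let $S$ be an $\mathbb R^d$-valued semimartingale on $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$. The usual conditions hold, $\mathcal F_0$ is trivial, stopping times take values in $[0,T]\cup\{\infty\}$, and $\inf\emptyset=\infty$. The utility function $U:\mathbb R\to\mathbb R$ is increasing, strictly concave and of class $C^1$, with
$$U'(-\infty)=\infty,\qquad U'(\infty)=0. \tag{1}$$
Adding a constant, we arrange that $U(0)>0$. Put $V(y)=\sup_x[U(x)-xy]>0$ and $I=-V'=(U')^{-1}$, with $V(0)=U(\infty)$ and $I(0)=\infty$. As in [S01], $U$ has *reasonable asymptotic elasticity* if
$$\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1<\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}. \tag{2}$$

If $S$ has unbounded jumps, a constant credit line may leave too few strategies. Following Biagini and Frittelli [BF05], we therefore fix a random variable $W\ge1$ such that
$$E[U(-cW)]>-\infty\quad\text{for all }c>0. \tag{3}$$
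We require no relation between $W$ and $S$. The choice $W=1$ gives the problem of [S01].

**Definition 1.1** Let $\mathcal G$ be the convex cone of stochastic integrals $G=H\cdot S$ such that $\inf_tG_t\ge-cW$ for some constant $c$. Put $\mathcal X(x)=x+\mathcal G$ and
$$u(x)=\sup_{X\in\mathcal X(x)}E[U(X_T)]. \tag{4}$$
A sequence $X^n\in\mathcal X(x)$ is *maximizing* if $E[U(X^n_T)]\to u(x)$. The set $C_U(x)$ consists of the $\mathbb R\cup\{\infty\}$-valued random variables $F$ for which $U(F)$ is the $L^1(P)$-limit of integrable random variables $U(f_n)$, where $f_n\le X^n_T$ for some $X^n\in\mathcal X(x)$.

Our only assumption on the market is condition (9) of [S01]:
$$u(x)<U(\infty)\quad\text{for some }x\in\mathbb R. \tag{5}$$
Being concave and at least $U$, the function $u$ is then finite everywhere. It is also the value of the primal problem
$$\text{maximize }E[U(F)]\text{ over }F\in C_U(x). \tag{6}$$

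For the dual problem let
$$\mathcal D=\{Y\ge0:\ E[YW]<\infty,\ E[YG_T]\le0\text{ for all }G\in\mathcal G\},$$
and let $\mathcal M$ be the set of probability measures with density in $\mathcal D$. If $W=1$ and $S$ is locally bounded, $\mathcal M$ is the set $\mathcal M^a(S)$ of absolutely continuous local martingale measures. Put
$$v(y)=\inf_{Q\in\mathcal M}E\Big[V\Big(y\frac{dQ}{dP}\Big)\Big],\qquad y>0. \tag{7}$$
We write $\mathcal M_V$ for the set of $Q\in\mathcal M$ for which this expectation is finite for some $y>0$.

The solutions of (6) and (7) are linked by $\hat F_T=I(y\,d\hat Q/dP)$, so wealth is infinite where the density vanishes. We now describe two mechanisms which can make it so. It will turn out that there are no others.

The first is that the market reaches a state from which the utility $U(\infty)$ can be approached at no cost.

**Definition 1.2** Suppose $U(\infty)<\infty$. Put $\ell=U(\infty)-U$, let $\mathcal G_t$ be the set of $G\in\mathcal G$ vanishing on $[0,t]$, and let $L$ be the càdlàg version (see section 2) of
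$$L_t=\operatorname*{ess\,inf}_{G\in\mathcal G_t}E[\ell(G_T)\mid\mathcal F_t]. \tag{8}$$
The *degeneracy time* $\rho$ is defined by
$$\rho_k=\inf\{t:L_t<1/k\},\qquad \rho=\lim_{k\to\infty}\rho_k. \tag{9}$$
Thus $\{\rho=\infty\}=\{\inf_tL_t>0\}$. If $U(\infty)=\infty$, put $\rho_k=\rho=\infty$.

The second mechanism is an infinitely large position which yields nothing until a jump makes it pay. For $z\in\mathbb R^d$, write $z\succ0$ if $z\ne0$ and the first non-zero coordinate of $z$ is positive.

**Definition 1.3** A *lexicographic bet* $(\theta,\xi)$ consists of a stopping time $\theta\le\rho$ and bounded predictable $\mathbb R^d$-valued processes $\xi^1,\dots,\xi^d$, vanishing after $\theta$, such that each $\xi^j\cdot S$ is zero on $[0,\theta[$ and
$$\big(\langle\xi^1_\theta,\Delta S_\theta\rangle,\dots,\langle\xi^d_\theta,\Delta S_\theta\rangle\big)\succ0\quad\text{on }\{\theta<\rho\}. \tag{10}$$
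A *single-jump arbitrage* is a bounded predictable $\eta$ such that $P[(\eta\cdot S)_T>0]>0$ and $\eta\cdot S=f1_{[\theta,T]}$ for some stopping time $\theta$ and some random variable $f\ge0$.

Condition (10) says that the gain from holding $a^d\xi^1+\dots+a\xi^d$ tends to $+\infty$ with $a$ on $\{\theta<\rho\}$. The simplest instance is holding a Poisson process until its first jump. A lexicographic bet need not be an arbitrage, because it may lose on $\{\theta=\rho\}$. The investor can accept that loss, since the market has then degenerated.

Let us recall what is known. The duality theory extends beyond the hypotheses of [S01], see [BeF02], [BF05], [OZ09]. Optimal strategies have been constructed for unbounded prices and more general preferences [BF05], [BC11], [R18], [BC20]. An ordinary stochastic integral under $P$ is finite, however, so these constructions cannot represent an infinite optimal wealth. For locally bounded $S$, Owen and Žitković [OZ09, theorem 1.9] show that an ordinary optimal strategy exists precisely when $\mathcal M_V$ contains an equivalent measure.

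In the non-equivalent case there is a representation valid $\hat Q$-almost surely (see [BF05]), which gives no information on the set $\{\hat F_T=\infty\}$. The closest work to ours is that of Acciaio [A05], who constructs examples and approximates $\hat F_T$ by the solutions of stopped problems. Here we identify the set $\{\hat F_T=\infty\}$ and give one strategy which generates the optimal wealth, finite or infinite, on all of $[0,\rho[$.

Section 2 contains two theorems. Theorem 2.1 describes the zeros of the dual optimizer and does not use (2). Theorem 2.2 is the main result. The examples in section 3 show that its form is forced even under the hypotheses of [S01]. Section 4 supplies three lemmas on stochastic integrals.

## 2 The Main Results

We begin with some consequences of the definitions. The cone $\mathcal G$ is stable under stopping. Moreover, for a constant $K$,
$$1_B(G-G_{\cdot\wedge t})\in\mathcal G_t\quad\text{if }G\in\mathcal G,\ B\in\mathcal F_t\text{ and }G_t\le K\text{ on }B. \tag{11}$$
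These two properties imply that every $G\in\mathcal G$ is a supermartingale under every $Q\in\mathcal M$.

Suppose that $U(\infty)<\infty$. By (11), the family in (8) is directed downwards. Since $\mathcal G_t$ decreases with $t$, the process $L$ is a submartingale with values in $[0,\ell(0)]$, and $E[L_t]=\inf_{\mathcal G_t}E[\ell(G_T)]$.

If $G\in\mathcal G_s$ and $t\downarrow s$, then $1_{\{G_t\le1\}}(G_T-G_t)$ tends to $G_T$ and stays above a fixed multiple of $-W$. By (3) and dominated convergence, $t\mapsto E[L_t]$ is right-continuous. Hence $L$ has a càdlàg version. From (11) and right-continuity we obtain, for $G\in\mathcal G$ and $K>0$, almost surely for all $t$,
$$G_t<K\quad\Longrightarrow\quad L_t\le E[\ell(G_T-K)\mid\mathcal F_t]. \tag{12}$$

For a probability $R\ll P$, the semimartingale topology of $R$ is given, on processes starting at zero, by
$$d_R(Z)=\sup\Big\{E_R\big[1\wedge\sup_t|(\kappa\cdot Z)_t|\big]:\ \kappa\text{ predictable},\ |\kappa|\le1\Big\}.$$
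We write $Z^{\sigma-}=Z1_{[0,\sigma[}+Z_{\sigma-}1_{[\sigma,T]}$, with $Z_{0-}=Z_0$.

**Theorem 2.1 (arbitrary asymptotic elasticity)** *Assume (1), (3) and (5). There is a lexicographic bet $(\tau,\xi)$ with the following properties.*

*(i) For every $x\in\mathbb R$,*
$$u(x)=\min_{Y\in\mathcal D}E[V(Y)+xY]. \tag{13}$$
*The minimizer $\hat Y(x)$ is unique and not identically zero, and $\tau$ is the first zero of the martingale $E[\hat Y(x)\mid\mathcal F_t]$. The set $\{\tau\le T\}=\{\hat Y(x)=0\}$ is a null set for every $Q\in\mathcal M_V$.*

*(ii) If $S$ is locally bounded, then $\tau\le\theta$ for every lexicographic bet $(\theta,\eta)$. If $S$ is continuous, then $\tau=\rho$.*

*(iii) The following are equivalent:*

- *(a) $\hat Y(x)>0$ a.s., for one and then for all $x$;*
- *(b) $\mathcal M_V$ contains a measure equivalent to $P$;*
- *(c) $\rho=\infty$ a.s., and there is no single-jump arbitrage.*

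**Proof** We proceed in seven steps.

**Step 1:** *Formula (13) holds, with a unique and non-zero minimizer.*

The inequality "$\le$" follows from $U(z)\le V(y)+yz$. For the converse, note that (3) implies $W\in L^1(P)$. Hence $J(f)=E[U(x+f)]$ is finite, concave and continuous on the Banach space $WL^\infty$. Let $\mathcal C$ be the cone of those $f\in WL^\infty$ which are dominated by some $G_T$, $G\in\mathcal G$. Considering $G_T\wedge n$, we see that $\sup_{\mathcal C}J=u(x)$.

Separate the open convex set $\{(f,r):r<J(f)\}$ from $\mathcal C\times[u(x),\infty[$. This gives a continuous linear functional $\varphi$ such that $\varphi\le0$ on $\mathcal C$ and
$$J(f)-\varphi(f)\le u(x),\qquad f\in WL^\infty.$$
In particular $\varphi$ is positive. If $B_n\downarrow\emptyset$ and $c>0$, then
$$c\,\varphi(W1_{B_n})\le u(x)-J(-cW1_{B_n})\longrightarrow u(x)-U(x).$$
As $c$ is arbitrary, $\varphi(W1_{B_n})\to0$. Thus $\varphi(f)=E[Yf]$ for some $Y\ge0$ with $E[YW]<\infty$, and $Y\in\mathcal D$ by monotone convergence.

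Let $f_n$ be $I(Y)-x$ truncated to $[-n,n]$. Then $U(x)\le U(x+f_n)-Yf_n\uparrow V(Y)+xY$, which proves (13). The minimizer is unique because $V$ is strictly convex.

If $U(\infty)=\infty$, then $V(0)=\infty$ and $\hat Y(x)>0$ a.s. The whole theorem then holds with $\tau=\infty$ and $\xi=0$, item (ii) being proved as in step 7. So we assume from now on that $U(\infty)<\infty$.

Let $Y$ be the minimizer at a point where (5) holds. Then $Y\ne0$. The random variables
$$\psi_\lambda=\frac{V(0)-V(\lambda Y)}{\lambda},\qquad0<\lambda\le1, \tag{14}$$
are integrable and vanish on $\{Y=0\}$. As $\lambda\downarrow0$, they increase to $\infty$ on $\{Y>0\}$. Hence, for every $x$ and small enough $\lambda$,
$$u(x)\le V(0)-\lambda E[\psi_\lambda-xY]<V(0).$$
This shows that $\hat Y(x)\ne0$.

**Step 2:** *If $X^n\in\mathcal X(x)$ is maximizing, then $X^n_T\to I(\hat Y(x))$ in probability. The set $A=\{\hat Y(x)=0\}$ does not depend on $x$ and is a null set for every $Q\in\mathcal M_V$.*

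Write $\hat Y=\hat Y(x)$ and
$$\Delta_n=V(\hat Y)+\hat YX^n_T-U(X^n_T)\ge0. \tag{15}$$
By (13), $E[\Delta_n]+E[\hat Y(x-X^n_T)]\to0$. Both terms are non-negative, so
$$E[\Delta_n]\to0,\qquad E[\hat YX^n_T]\to xE[\hat Y]. \tag{16}$$
For fixed $y$ with $V(y)<\infty$, the relation $V(y)+yz_n-U(z_n)\to0$ forces $z_n\to I(y)$. This proves the first claim. The argument so far is also valid when $U(\infty)=\infty$.

Let $Q\in\mathcal M_V$, and choose $Y'=y'\,dQ/dP$ with $y'>0$ and $V(Y')$ integrable. Then
$$Y'(X^n_T)^-\le V(Y')+|U(X^n_T)|. \tag{17}$$
The right side is bounded in $L^1(P)$, because $U$ is bounded above. Since $E_Q[X^n_T]\le x$, the sequence $(X^n_T)$ is bounded in $L^1(Q)$. It tends to $\infty$ in probability on $\{\hat Y(x)=0\}$, so this set is $Q$-null. Taking for $Q$ the normalization of $\hat Y(x')$, for arbitrary $x'$, shows that the set does not depend on $x$.

We now define
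$$p_t=P[A^c\mid\mathcal F_t],\qquad \tau=\inf\{t:p_t=0\},\qquad\sigma_k=\tau\wedge\rho_k.$$
The non-negative martingale $p$ vanishes on $[\tau,T]$, and $\inf_{s\le t}p_s>0$ for $t<\tau$. It has the same zeros as $E[\hat Y(x)\mid\mathcal F_t]$. Also $\tau>0$ and $A=\{\tau\le T\}$. Let $R\in\mathcal M_V$ be the measure with density proportional to $\hat Y(0)$.

**Step 3:** *There are $G^n=H^n\cdot S\in\mathcal G$ such that $d_R(G^n)\to0$ and*
$$\ell(G^n_T-K)\to\ell(-K)1_{A^c}\quad\text{in }L^1(P),\text{ for every }K>0. \tag{18}$$

Take a maximizing sequence $X^n\in\mathcal X(0)$. Let $\varepsilon_n\in\,]0,\frac12]$ tend to zero so slowly that $\varepsilon_nX^n_T$ still tends to $\infty$ in probability on $A$. Put $G^n=\varepsilon_nX^n$.

By step 2, $G^n_T\to0$ in $L^1(R)$, and hence in $P$-probability on $A^c$. Lemma 4.1 gives $d_R(G^n)\to0$. The convergence in (18) holds in probability, and convexity gives
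$$0\le\ell(G^n_T-K)\le\varepsilon_n\ell(X^n_T)+\ell(-2K).$$
Since $\varepsilon_nE[\ell(X^n_T)]\to0$, the convergence holds in $L^1(P)$.

**Step 4:** *We have $\tau\le\rho$ and*
$$p\ge\frac1{k\ell(0)}\quad\text{on }[0,\sigma_k[. \tag{19}$$

Fix $t$. On $\mathcal F_t$, the measures $R$ and $P$ are equivalent on the set $\{p_t>0\}$, so $G^n_t\to0$ in $P$-probability there. By (12) and (18), $L_t\le\ell(-K)p_t$ on this set. Letting $K\downarrow0$ and using right-continuity, we get $L\le\ell(0)p$ on $[0,\tau[$. As $L\ge1/k$ on $[0,\rho_k[$, this proves (19).

For a bound in the other direction, take $Y$ and $\psi_\lambda$ from (14). For $G\in\mathcal G_t$ we have $\ell(G_T)\ge\lambda\psi_\lambda-\lambda YG_T$, and $E[YG_T\mid\mathcal F_t]\le0$ by (11). Hence, almost surely for all $t$,
$$L_t\ge\lambda E[\psi_\lambda\wedge1\mid\mathcal F_t].$$
Now $\psi_\lambda\wedge1\to1_{A^c}$ in $L^1(P)$. By Doob's inequality, these conditional expectations converge to $p_t$ uniformly in $t$, almost surely along some sequence $\lambda_m\downarrow0$. Thus, almost surely, $\inf_{s\le t}L_s>0$ for every $t\in[0,T]$ with $t<\tau$. This gives $\tau\le\rho$.

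**Step 5:** *Let $\tilde G^n\in\mathcal G$ satisfy $E[\ell(\tilde G^n_T-K)1_A]\to0$ for every $K>0$. Then, for every $k$,*
$$\inf_{\tau\le t<\rho_k}\tilde G^n_t\to\infty\quad\text{in probability}. \tag{20}$$

Fix $K$. By Doob's inequality,
$$\delta_n=\sup_tE[\ell(\tilde G^n_T-K)1_A\mid\mathcal F_t]\to0\quad\text{in probability}.$$
The martingale $E[\ell(\tilde G^n_T-K)1_{A^c}\mid\mathcal F_t]$ vanishes on $[\tau,T]$. So if $\tilde G^n_t<K$ for some $t\in[\tau,\rho_k[$, then (12) yields $1/k\le L_t\le\delta_n$. The probability of this event tends to zero.

**Step 6:** *There is a lexicographic bet $(\tau,\xi)$.*

Consider the sequence of step 3 on the set $\{\tau<\rho_k\}$. By (19) and lemma 4.2 (i), $G^n_{\tau-}\to0$ in probability there. By (18) and step 5, $G^n_\tau\to\infty$ in probability there. Since $k$ is arbitrary, we may pass to a subsequence such that
$$\langle H^n_\tau,\Delta S_\tau\rangle=\Delta G^n_\tau\to\infty\quad\text{a.s. on }\{\tau<\rho\}.$$
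Lemma 4.3 provides bounded predictable $\xi^1,\dots,\xi^d$ which satisfy (10) with $\theta=\tau$, and for which $\xi^j\cdot S=0$ under $R$. The latter property means that $(\xi^j\cdot S)_t=0$ holds $P$-a.s. on $\{p_t>0\}$, for each $t$. By right-continuity, $\xi^j\cdot S=0$ on $[0,\tau[$. Replacing $\xi^j$ by $\xi^j1_{[0,\tau]}$ completes the proof of (i).

**Step 7:** *Items (ii) and (iii) hold.*

Let $S$ be locally bounded. The elements of $\mathcal G$ are $R$-supermartingales, so $S$ is a local $R$-martingale. Let $(\theta,\eta)$ be a lexicographic bet. Under $R$ we have $\rho=\infty$, so (10) shows that the local martingale
$$\eta^1\cdot S=\langle\eta^1_\theta,\Delta S_\theta\rangle1_{[\theta,T]}$$
is non-negative, and therefore zero. The same argument then applies to $\eta^2$, and so on. By (10) again, $R[\theta\le T]=0$. Hence $p_\theta=0$ on $\{\theta\le T\}$, that is, $\tau\le\theta$. If $S$ is continuous, (10) forces $\tau=\rho$.

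In (iii), the equivalence of (a) and (b) follows from (i). If (a) holds, then $\rho\ge\tau=\infty$. A single-jump arbitrage $\eta$ would give $\eta\cdot S\in\mathcal G$ and $E[\hat Y(x)(\eta\cdot S)_T]>0$, which is impossible. So (c) holds.

Conversely, assume (c). Then $\xi^1\cdot S$ is non-negative and consists of a single jump, so it vanishes. The same follows in turn for $\xi^2,\dots,\xi^d$. Now (10) gives $\tau=\infty$ a.s., which is (a). ∎

From now on $(\tau,\xi)$ is the bet of theorem 2.1, and $\sigma_k=\tau\wedge\rho_k$. Items (i)–(v) below are numbered as in [S01, theorem 2.2].

**Theorem 2.2 (reasonable asymptotic elasticity)** *Let $S$ be any $\mathbb R^d$-valued semimartingale, and assume (1), (2), (3) and (5).*

*(i) The functions $u$ on $\mathbb R$ and $-v$ on $]0,\infty[$ are finite, differentiable and strictly concave, and $u$ and $v$ are conjugate. Moreover $u'(-\infty)=v'(\infty)=\infty$, $u'(\infty)=0$ and $v'(0)=-\infty$, and $u$ satisfies (2).*

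*(ii) For each $y>0$, problem (7) has a unique solution $\hat Q(y)$. It depends continuously on $y$ in total variation.*

*In the remaining items, $x\in\mathbb R$ and $y=u'(x)$.*

*(iii) Problem (6) has the unique solution $\hat F_T(x)=I(y\,d\hat Q(y)/dP)$.*

*(iv) There is a predictable process $\hat H$, vanishing after $\tau$, such that each $\hat H1_{[0,\rho_k]}$ is $S$-integrable under $P$ and the following holds. The limit*
$$\hat X_t=\lim_{a\to\infty}\Big(x+\big((\hat H+a^d\xi^1+a^{d-1}\xi^2+\dots+a\xi^d)\cdot S\big)_t\Big),\qquad t<\rho, \tag{21}$$
*equals $x+(\hat H\cdot S)_t$ for $t<\tau$, and equals $+\infty$ for $\tau\le t<\rho$. We have, $P$-almost surely,*
$$\hat F_T(x)=\hat X_T\ \text{ on }\{\rho=\infty\},\qquad \hat F_T(x)=\infty\ \text{ on }\{\rho\le T\}. \tag{22}$$
*The process $\hat X$ is a uniformly integrable martingale under $\hat Q(y)$ and a supermartingale under every $Q\in\mathcal M_V$.*

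*(v) With the convention $0\cdot\infty=0$,*
$$v'(y)=E\Big[\frac{d\hat Q(y)}{dP}V'\Big(y\frac{d\hat Q(y)}{dP}\Big)\Big],\qquad xu'(x)=E\big[\hat F_T(x)U'(\hat F_T(x))\big].$$

*(vi) For every maximizing sequence $X^n\in\mathcal X(x)$ and every $k$,*
$$d_P\big((X^n-\hat X)^{\sigma_k-}\big)\to0,\qquad\inf_{\tau\le t<\rho_k}X^n_t\to\infty\ \text{ in probability}.$$

If $\hat Q(y)\sim P$, then $\tau=\rho=\infty$ and $\rho_k=\infty$ for large $k$, almost surely. In that case $\hat H$ is $S$-integrable and $\hat X=x+\hat H\cdot S$. Thus the theorem contains [S01, theorem 2.2].

**Proof** By [S01, corollary 4.2], conditions (1), (2) and $U(0)>0$ provide a constant $C>1$ and, for each $\lambda>0$, a constant $C_\lambda$ such that
$$V(\lambda z)\le C_\lambda V(z),\qquad z|V'(z)|\le CV(z),\qquad z>0. \tag{23}$$
Fix $x$. Write $\hat Y=\hat Y(x)$ and $\hat F=I(\hat Y)$, and let $\hat Q$ be the probability measure with density proportional to $\hat Y$.

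**Step 1:** *$\hat F$ is the unique solution of (6), $E_{\hat Q}[\hat F]=x$, and every maximizing sequence satisfies*
$$X^n_T\to\hat F\ \text{ in }L^1(\hat Q),\qquad U(X^n_T)\to U(\hat F)\ \text{ in }L^1(P). \tag{24}$$

Insert $U(X^n_T)\le V(\lambda\hat Y)+\lambda\hat YX^n_T$ into (15), once with $\lambda=\frac12$ and once with $\lambda=2$. This gives
$$\hat Y|X^n_T|\le2\Delta_n+2V(\hat Y/2)+V(2\hat Y).$$
By (16) and (23), the right side is uniformly integrable. Since $X^n_T\to\hat F$ in probability, the first half of (24) follows, and (16) gives $E_{\hat Q}[\hat F]=x$. The second half follows from (15) and the identity $U(\hat F)=V(\hat Y)+\hat Y\hat F$. So $\hat F$ solves (6).

Let $F$ be any solution, and take $f_n\le X^n_T$ as in definition 1.1. Then $X^n$ is maximizing, and
$$E|U(X^n_T)-U(f_n)|\le u(x)-E[U(f_n)]\to0.$$
Hence $U(X^n_T)\to U(F)$ in $L^1(P)$, and $F=\hat F$.

**Step 2:** *Item (ii) holds, and $v$ is strictly convex.*

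We have $v(y)=\inf\{E[V(Y)]:Y\in\mathcal D,\ E[Y]=y\}$. This function is convex. It is finite by (23), applied to multiples of $\hat Y$, and therefore continuous.

Let $y_n\to y>0$, and let $Y_n\in\mathcal D$ satisfy $E[Y_n]=y_n$ and $E[V(Y_n)]\to v(y)$. As $m,n\to\infty$,
$$0\le E\Big[\frac{V(Y_n)+V(Y_m)}2-V\Big(\frac{Y_n+Y_m}2\Big)\Big]\le\frac{E[V(Y_n)]+E[V(Y_m)]}2-v\Big(\frac{y_n+y_m}2\Big)\to0.$$
By strict convexity, the integrand is bounded below on $\{Y_n,Y_m\le K,\ |Y_n-Y_m|\ge\varepsilon\}$ by a positive constant depending only on $K$ and $\varepsilon$. As $(Y_n)$ is bounded in $L^1(P)$, it is Cauchy in probability. Call its limit $Y$.

The inequalities $cY_nW\le V(Y_n)-U(-cW)$, valid for all $c>0$, show that $(Y_nW)$ is uniformly integrable. So $Y_nW\to YW$ and $Y_n\to Y$ in $L^1(P)$. Fatou's lemma gives $Y\in\mathcal D$ and $E[V(Y)]\le v(y)$.

Thus a minimizer exists. Strict convexity of $V$ makes it unique and makes $v$ strictly convex. Taking for $Y_n$ the minimizer at $y_n$ proves the continuity.

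**Step 3:** *Items (i), (iii) and (v) hold.*

By (13), $u(x)=\min_{y>0}[v(y)+xy]$. The minimum is attained only at $y(x)=E[\hat Y(x)]$, and $\hat Q=\hat Q(y(x))$. Thus $-x$ is a subgradient of $v$ at $y$ exactly when $y=y(x)$. In that case step 1 gives
$$x=E_{\hat Q(y)}\big[I(y\,d\hat Q(y)/dP)\big].$$
So the subgradient is unique, and $v$ is differentiable. Since $x$ was arbitrary, $-v'$ is a decreasing bijection from $]0,\infty[$ onto $\mathbb R$. Hence $u$ and $v$ are conjugate, and $u'=(-v')^{-1}$. This proves (iii), (v) and all of (i) except the last assertion.

By (v) and (23), $y|v'(y)|\le Cv(y)$. For $y=u'(x)$ this gives
$$u(x)=v(y)+xy\ge xu'(x)+C^{-1}|x|u'(x).$$
Therefore $xu'(x)/u(x)\le C/(C+1)$ for $x>0$, and $xu'(x)/u(x)\ge C/(C-1)$ whenever $u(x)<0$. So $u$ satisfies (2).

**Step 4:** *Construction of $\hat H$, and proof of (21) and (22).*

Let $X^n$ be maximizing, and put $M_t=E_{\hat Q}[\hat F\mid\mathcal F_t]$. Step 1 and lemma 4.1 give
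$$d_{\hat Q}(X^n-M)\to0. \tag{25}$$
By Mémin's theorem (fact (B) in section 4), $M=x+\hat H\cdot S$ under $\hat Q$, for a predictable $\hat H$ which is $S$-integrable under $\hat Q$. Since $\hat Q[\tau\le T]=0$, we may set $\hat H=0$ after $\tau$.

By (19) and lemma 4.2 (ii), $\hat H1_{[0,\rho_k]}=\hat H1_{[0,\sigma_k]}$ is $S$-integrable under $P$. (If $U(\infty)=\infty$, use $p=1$ in place of (19).) The description of the limit (21) now follows from definition 1.3.

On $\{\tau=\infty\}$ the measures $P$ and $\hat Q$ are equivalent, and $\rho_k=\infty$ for large $k$. So $\hat X=M$ there, and in particular $\hat X_T=\hat F$. On $\{\tau\le T\}$, which contains $\{\rho\le T\}$, we have $\hat F=I(0)=\infty$. This proves (22) and the martingale property.

**Step 5:** *$\hat X$ is a supermartingale under each $Q\in\mathcal M_V$.*

Theorem 2.1 (i) gives $Q\ll\hat Q$. Fix $s<t$. By (25) we may assume that $X^n_s\to\hat X_s$ and $X^n_t\to\hat X_t$, $Q$-a.s. By (17) and (24), the sequence $(X^n_T)^-$ is uniformly integrable under $Q$. The same then holds for $(X^n_t)^-\le E_Q[(X^n_T)^-\mid\mathcal F_t]$, and likewise at time $s$.

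Fatou's lemma shows that $\hat X_s$ and $\hat X_t$ are $Q$-integrable. For $B\in\mathcal F_s$ contained in $\{\sup_n|X^n_s|\le K\}$, it also gives
$$E_Q[\hat X_t1_B]\le\liminf_nE_Q[X^n_t1_B]\le\lim_nE_Q[X^n_s1_B]=E_Q[\hat X_s1_B].$$
Letting $K\to\infty$ completes the proof of (iv).

**Step 6:** *Item (vi) holds.*

For the first assertion, apply lemma 4.2 (i) to the $P$-semimartingales
$$X^n_{\cdot\wedge\rho_k}-x-(\hat H1_{[0,\rho_k]})\cdot S,$$
which tend to zero with respect to $d_{\hat Q}$ by (25).

The second assertion is void if $U(\infty)=\infty$. Otherwise put $\tilde G^n=(X^n-x)/2$. Then
$$0\le\ell(\tilde G^n_T-K)\le\tfrac12\ell(X^n_T)+\tfrac12\ell(-x-2K).$$
By (24), the variables $\ell(\tilde G^n_T-K)$ are uniformly integrable. They tend to zero in probability on $A=\{\tau\le T\}$. So (20) applies. ∎

**Remark 2.3** Condition (2) cannot be dropped from the existence statement (iii), see [S01, section 3]. For the representation, however, it is enough that (6) has a solution.

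Indeed, assume only (1), (3) and (5), and let $F$ solve (6). The end of step 1 gives a maximizing sequence with $U(X^n_T)\to U(F)$ in $L^1(P)$. By (15) and (16), $F=I(\hat Y)$, this sequence satisfies (24), and $E_{\hat Q}[F]=x$. Steps 4 and 5 then prove (iv), with $\hat Q$ in place of $\hat Q(y)$.

**Remark 2.4** Formula (13) and items (i)–(iii) and (v) of theorem 2.2 are essentially known. We included proofs because our hypotheses differ from those in the literature. The separation argument follows [BeF02], [BF05] and [OZ09]. That the dual optimizer dominates every element of $\mathcal M_V$ goes back to [KSt02], see also [OZ09, lemma 2.4].

The supermartingale property was discovered in [S03]. Its derivation from a maximizing sequence is the idea of [BC11]. For the passage from convergence of terminal values to convergence in the semimartingale topology, compare [K13].

**Remark 2.5** The process $L$ is modeled on the opportunity process of quadratic hedging. In that setting Černý and Czichowsky [CC24] show that positivity of $L$ and $L_-$ is equivalent to a law of one price. For continuous prices, it is also equivalent to the existence of an equivalent local martingale measure with square-integrable density. Theorem 2.1 (iii) is a counterpart for increasing utility functions and prices with jumps.

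Describing an optimizer at infinity by finitely many ordered directions and a finite remainder is familiar from finite-dimensional convex analysis [CM05], [DST22]. The additional points here are that the directions are predictable, have zero integral before $\tau$, do not depend on $x$, and account for all infinite wealth before $\rho$.

## 3 Examples

Throughout this section $W=1$, and $U$ is any utility function satisfying (1), (2) and $U(\infty)<\infty$. Both examples satisfy all the hypotheses of [S01, theorem 2.2]. The first shows that infinite positions are needed even in the absence of arbitrage, and that all $d$ orders of magnitude in (21) may be required.

**Proposition 3.1** *For each $d\ge1$ there is a locally bounded $\mathbb R^d$-valued $S$, with an equivalent local martingale measure and satisfying (5), which has the following property. If $H^0,\dots,H^m$ are $S$-integrable on each $[0,\rho_k]$ and*
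$$\lim_{a\to\infty}\Big(x+\sum_{j=0}^ma^j(H^j\cdot S)_T\Big)=\hat F_T(x)\quad\text{on }\{\rho=\infty\},$$
*then $m\ge d$.*

**Proof** By [S01, lemma 3.8], there is a continuous real-valued price process $\tilde S$ on a Brownian filtration $(\tilde{\mathcal F}_t)_{0\le t\le1}$ which has an equivalent local martingale measure and whose value function is identically $U(\infty)$. Let $\zeta$ be an independent symmetric random vector with values in $D=\mathbb Q^d\cap[-1,1]^d$, charging every point of $D$. Put $B=\{-\zeta\succ0\}$ and $T=2$.

For $t<1$ let $\mathcal F_t$ be trivial and $S_t=0$. For $t\ge1$ let
$$\mathcal F_t=\sigma(\zeta)\vee\tilde{\mathcal F}_{t-1},\qquad S_t=\zeta+1_B(\tilde S_{t-1}-\tilde S_0)e_1.$$
The product of the law of $\zeta$ and the martingale measure of $\tilde S$ is an equivalent local martingale measure for $S$.

All gains vanish on $\{\zeta=0\}$. This gives (5), and also $L_t\ge\ell(0)P[\zeta=0]$ for $t<1$. On $B$ we have $L_1=0$, while on $B^c$ we have $L_t=\ell(0)$ for $t\ge1$. So $\{\rho=\infty\}=B^c$.

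Under the dual optimizer, $B$ is a null set and $\zeta$ has mean zero. Looking at one coordinate after another, we find that $\zeta=0$ a.s. under this measure. Thus $\hat F_T(x)=\infty$ on $\{\zeta\succ0\}$.

The positions $H^j_1$ are deterministic. Hence the polynomial $h(a)=\sum_ja^jH^j_1$ satisfies
$$\langle h(a),z\rangle\to\infty\quad\text{for all }z\in D\text{ with }z\succ0.$$
Such a polynomial is not constant. Its leading coefficient has a non-negative scalar product with every $z\in D$ such that $z_1>0$, so it is a multiple of $e_1$. If $d>1$, deleting the first coordinate therefore gives a polynomial of lower degree with the same property in dimension $d-1$. By induction, $h$ has degree at least $d$. ∎

The second example shows that the integrability statement in theorem 2.2 (iv) cannot be improved. As $\rho$ is approached, the optimal wealth can follow any prescribed sequence. It may even tend to $-\infty$ on the set where the terminal wealth is $+\infty$.

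**Proposition 3.2** *Let $(x_n)_{n\ge0}$ be any real sequence, $T=1$ and $t_n=1-2^{-n}$. There is a bounded real-valued $S$, with an equivalent martingale measure and satisfying (5), such that for the endowment $x_0$:*

*(i) $L_t>0$ for all $t$, but the set $\{\rho=1\}=\{\hat F_T=\infty\}$ has positive probability;*

*(ii) on this set, $\hat X_{t_n}=x_n$ for all $n$;*

*(iii) if $(x_n)$ has no finite limit, then no $H$ which is $S$-integrable under $P$ satisfies $x_0+(H\cdot S)_T=\hat F_T$ on $\{\hat F_T<\infty\}$.*

**Proof** Let $\Omega=\{a_n,b_n:n\ge1\}\cup\{c\}$ and $C_n=\{a_m,b_m:m>n\}\cup\{c\}$. Let $\mathcal F_t$ be generated by the points $a_n,b_n$ with $t_n\le t$. Put $s_n=4^{-n}$ and
$$S_t=\sum_{n\ge1:\ t_n\le t}\big(s_n1_{C_n}-1_{\{b_n\}}\big).$$
Any positive numbers $q_n$ with $q_0=1$ and $(1+s_n)q_n<q_{n-1}$ define a martingale measure by
$$Q[a_n]=q_{n-1}-(1+s_n)q_n,\qquad Q[b_n]=s_nq_n,\qquad Q[c]=\lim_nq_n. \tag{26}$$
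Here $Q[C_n]=q_n$. The choice $q_n=\prod_{m=1}^n(1+2s_m)^{-1}$ charges every point. So there is an equivalent martingale measure for any $P$ which charges every point.

Define
$$h_n=\frac{x_n-x_{n-1}}{s_n},\qquad h_n'=\frac{n-x_{n-1}}{s_n},$$
$$F(a_n)=x_{n-1},\qquad F(b_n)=x_{n-1}-h_n,\qquad F(c)=\infty.$$
We now make a second choice in (26), with $q_n\downarrow0$. Put $\pi[\omega]=Q[\omega]/U'(F(\omega))$ for $\omega\ne c$, and $\pi[c]=1$. Both $Q[a_{n+1}]$ and $Q[b_n]$ are at most $q_n$, and $F$ does not depend on $(q_n)$. So, if $q_n$ decreases fast enough,
$$\sum_\omega\pi[\omega]\big(1+\ell(F(\omega))\big)<\infty,\quad E_Q|F|<\infty,\quad q_nx_n\to0,\quad\pi[b_n]\,\ell(x_{n-1}-h'_n)\to0. \tag{27}$$
Let $P$ be the normalization of $\pi$. Then $Y=U'(F)$ is a multiple of $dQ/dP$, so $Y\in\mathcal D$.

Start from $x_0$ and hold $h_m$ shares on $]t_{m-1},t_m]$, for $m\le n$. The wealth at time $t_n$ is $F$ on $C_n^c$ and $x_n$ on $C_n$. Its $Q$-expectation is $x_0$, so (27) gives $E_Q[F]=x_0$. Hence
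$$u(x_0)\le E[V(Y)+x_0Y]=E[U(F)]<U(\infty),$$
which proves (5).

Now replace the last position $h_n$ by $h_n'$, and stop trading at $t_n$. The resulting wealth process $X^n$ is bounded, and
$$E[\ell(X^n_T)]\le E[\ell(F)]+P[b_n]\,\ell(x_{n-1}-h_n')+\ell(n)\longrightarrow E[\ell(F)].$$
So $u(x_0)=E[U(F)]$. It follows that $Y=\hat Y(x_0)$ and $F=\hat F_T(x_0)$.

Consequently $\tau=1$ at $c$, and $\tau=\infty$ elsewhere. Since $\Delta S_1=0$, (10) gives $\rho=\tau$. We have $L>0$ on $[0,\rho[$ and $L_1=\ell(0)$, so (i) holds.

Any wealth process is constant on the atom $C_n$ at time $t_n$. At the point $a_{n+1}\in C_n$ it does not move after $t_n$. If its terminal value at $a_{n+1}$ is $F(a_{n+1})=x_n$, its value on $C_n$ at time $t_n$ must therefore be $x_n$. This proves (ii). It also proves (iii), since a stochastic integral under $P$ has a finite left limit at time $1$. ∎

**Remark 3.3** Neither half of condition (c) in theorem 2.1 can be omitted. In proposition 3.2 there is no arbitrage and $L$ itself never vanishes, so left limits have to be taken into account. For a related phenomenon in quadratic hedging, see [CC24, example 3.5]. On the other hand, if $S$ is a Poisson process of rate one, then $L_t=e^{t-T}\ell(0)$ and $\rho=\infty$, while the optimal wealth is infinite as soon as a jump occurs.

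## 4 Stochastic integrals under an absolutely continuous measure

Let $R\ll P$ be a probability measure. Semimartingales and stochastic integrals under $P$ remain so under $R$, with the same values. A process which is predictable for the $R$-augmented filtration is $R$-indistinguishable from an $(\mathcal F_t)$-predictable one, and we always take such a version. We use the following classical facts.

**(A)** There is a universal constant $c_0$ such that
$$\varepsilon\,R\big[\sup_t|(\kappa\cdot N)_t|>\varepsilon\big]\le c_0E_R[N_0]$$
for every $\varepsilon>0$, every non-negative càdlàg $R$-supermartingale $N$ and every predictable $\kappa$ with $|\kappa|\le1$. This is Burkholder's inequality, see [M72, chapter II]. It passes from elementary to general integrands by approximation.

**(B)** The semimartingale topology is complete, and the set of stochastic integrals with respect to $S$ is closed in it [M80].

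**(C)** A predictable $H$ is $S$-integrable if and only if the integrals $(H1_{\{|H|\le n\}})\cdot S$ form a Cauchy sequence in that topology. Their limit is then $H\cdot S$ ([CMS80], [DS06, chapter 7]).

**(D)** For a bounded sequence $(g_m)$ of measurable $\mathbb R^d$-valued maps on a measurable space, there are measurable integer-valued maps $\nu_1<\nu_2<\cdots$ such that $g_{\nu_m}$ converges at every point ([KSt01], [DS06, section 6.3]).

**Lemma 4.1** *Let $X^n$ be càdlàg $R$-supermartingales with $X^n_0=x$. Suppose that $X^n_T\to F$ in $L^1(R)$ and $E_R[F]=x$. Then $d_R(X^n-M)\to0$, where $M_t=E_R[F\mid\mathcal F_t]$.*

**Proof** Put $N^n_t=E_R[(X^n_T-F)^-\mid\mathcal F_t]$. Both $N^n$ and $X^n-M+N^n$ are non-negative supermartingales. Their common initial value $E_R[(X^n_T-F)^-]$ tends to zero. Apply (A) to each of them. ∎

**Lemma 4.2** *Let $A=\{dR/dP=0\}$ and $p_t=P[A^c\mid\mathcal F_t]$. Let $\sigma$ be a stopping time such that $p\ge\delta$ on $[0,\sigma[$, for a constant $\delta>0$.*

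*(i) If $Z^n$ are $P$-semimartingales starting at zero and $d_R(Z^n)\to0$, then $d_P((Z^n)^{\sigma-})\to0$.*

*(ii) If $H$ is $S$-integrable under $R$, then $H1_{[0,\sigma]}$ is $S$-integrable under $P$.*

**Proof** (i) Let $Z$ be adapted and càdlàg, and put $\gamma=\inf\{t:|Z_t|>\varepsilon\}$. On $\{\gamma<\sigma\}\in\mathcal F_\gamma$ we have $p_\gamma\ge\delta$. Hence
$$\delta\,P\big[\sup_{t<\sigma}|Z_t|>\varepsilon\big]\le P[\{\gamma<\sigma\}\cap A^c]\le P\big[\{\sup_t|Z_t|>\varepsilon\}\cap A^c\big].$$
Apply this to $Z=\kappa\cdot Z^n$. Since $P[\,\cdot\cap A^c]\ll R$, the right side tends to zero uniformly over predictable $\kappa$ with $|\kappa|\le1$. It remains to note that $\kappa\cdot(Z^n)^{\sigma-}=(\kappa\cdot Z^n)^{\sigma-}$.

(ii) Let $Z^n=(H1_{\{|H|\le n\}})\cdot S$. Then
$$(H1_{[0,\sigma]}1_{\{|H|\le n\}})\cdot S=(Z^n)^{\sigma-}+1_{\{|H_\sigma|\le n\}}\langle H_\sigma,\Delta S_\sigma\rangle1_{[\sigma,T]}.$$
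By (C) and (i), the first terms on the right form a Cauchy sequence for $d_P$. So do the second terms, because for $n\ge N$ they all agree outside the set $\{\sigma\le T,\ |H_\sigma|>N\}$, whose probability tends to zero. Now apply (C) under $P$. ∎

The last lemma extracts the directions in which integrands can escape to infinity while their integrals tend to zero. It adapts the reduction of dimension used by Kabanov and Stricker [KSt01] in discrete time. Its conclusion holds at every point $(\omega,t)$. This is essential, since we apply it on an $R$-null set.

**Lemma 4.3** *Let $H^n$ be predictable and $S$-integrable under $R$, with $d_R(H^n\cdot S)\to0$. There are predictable $\xi^1,\dots,\xi^d$ with $|\xi^j|\le1$ and $\xi^j\cdot S=0$ under $R$, such that for all $(\omega,t)$ and all $z\in\mathbb R^d$,*
$$\langle H^n_t(\omega),z\rangle\to\infty\quad\Longrightarrow\quad\big(\langle\xi^1_t(\omega),z\rangle,\dots,\langle\xi^d_t(\omega),z\rangle\big)\succ0. \tag{28}$$

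**Proof** All integrals are taken under $R$. For any predictable $H$, integrable or not, put
$$\|H\|=\sup E_R\big[1\wedge\sup_t|((\kappa H)\cdot S)_t|\big].$$
The supremum is over real-valued predictable $\kappa$ such that $|\kappa|\le1$ and $\kappa H$ is bounded. We have $\|H^n\|\le d_R(H^n\cdot S)$, so after passing to a subsequence we may assume that $\sum_n\|H^n\|<\infty$.

Dominated convergence for stochastic integrals gives two properties.

(a) If $\nu\ge m$ is a predictable integer-valued process, then $\|H^\nu\|\le\sum_{n\ge m}\|H^n\|$. To see this, write $\kappa H^\nu=\sum_{n\ge m}\kappa1_{\{\nu=n\}}H^n$.

(b) If $\eta$ is bounded and predictable with $\eta\cdot S=0$, and $\alpha$ is real-valued and predictable, then $\|H-\alpha\eta\|\le\|H\|$. Indeed, let $\kappa(H-\alpha\eta)$ be bounded, and put $\kappa_N=\kappa1_{\{|\alpha|\le N\}}$. Then $\kappa_NH$ is bounded and has the same integral as $\kappa_N(H-\alpha\eta)$. Now let $N\to\infty$.

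Call $J^m=H^{\nu_m}$ a *predictable subsequence* if $\nu_1<\nu_2<\cdots$ are predictable indices. By (a), every predictable subsequence satisfies $\|J^m\|\to0$.

We construct the $\xi^j$ by induction, refining the predictable subsequence at each stage. Suppose that $\xi^1,\dots,\xi^{j-1}$ have zero integral and are, at each point, mutually orthogonal and of length $0$ or $1$. Let
$$\Pi_jh=h-\sum_{i<j}\langle h,\xi^i\rangle\xi^i$$
be the projection onto their orthogonal complement. By (D), applied on the predictable $\sigma$-field, we can refine $(J^m)$ so that
$$\frac{\Pi_jJ^m}{1+|\Pi_jJ^m|}\longrightarrow\zeta^j\quad\text{at every point}. \tag{29}$$
Put $\xi^j=\zeta^j1_{\{|\zeta^j|=1\}}$. This vector is orthogonal to the previous ones. Where it vanishes, the sequence $(\Pi_jJ^m)_m$ is bounded.

By (b), $\|\Pi_jJ^m\|\to0$. Multiply the left side of (29) by $1_{\{|\zeta^j|=1\}}$. The resulting integrands are bounded by $1$ and converge pointwise to $\xi^j$, and their integrals tend to zero uniformly in probability. Hence $\xi^j\cdot S=0$, which completes the induction.

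Let $(J^m)$ be the subsequence obtained after $d$ stages. At each point $(\Pi_{d+1}J^m)_m$ is bounded, because either some $\xi^j$ vanishes there or $\Pi_{d+1}=0$.

Fix $(\omega,t)$ and $z$ as in the hypothesis of (28), so that $\langle J^m,z\rangle\to\infty$. If $z$ were orthogonal to all the $\xi^j$, then $\langle J^m,z\rangle=\langle\Pi_{d+1}J^m,z\rangle$ would be bounded. So there is a first $j$ with $\langle\xi^j,z\rangle\ne0$. For this $j$ we have $z=\Pi_jz$, and (29) gives
$$\langle\xi^j,z\rangle=\lim_m\frac{\langle J^m,z\rangle}{1+|\Pi_jJ^m|}\ge0.$$
Thus $\langle\xi^j,z\rangle>0$, which proves (28). ∎
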